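# Certifying Fractional-Order Graph Diffusion against Edge Attacks: A Complexity Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural fractional-order differential equation (FDE) models have been reported to admit tighter perturbation bounds when their order $\beta$ is small. We ask how tight an efficiently computable bound can be at a given order, and answer this for linear fractional graph diffusion under local edge attacks on directed graphs. Unless P = NP, the least additive slack that a polynomial-time robustness certificate can guarantee is exactly the worst-case slack $g(\beta)$ of one dynamic program. The proof converts any instance on which this program is loose into an NP-hardness result with the same gap, at constant depth and on unweighted graphs. We then show that $g(\beta)\asymp\beta^2$ and $1-g(\beta)\asymp1-\beta$ throughout $(0,1]$, with explicit constants. Small orders can therefore be certified almost exactly, on every graph and at every depth, while the integer-order model admits no nontrivial guarantee. The same reduction shows that personalized PageRank is the only scale mixture of heat kernels that can be certified efficiently to arbitrary accuracy.

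## 1 Introduction

The predictions of graph neural networks (GNNs) can be changed by modifying edges. Testing a model against known attacks gives only a lower bound on the possible damage. A guarantee requires an upper bound over all admissible attacks, called a *certificate*. A useful certificate must be efficiently computable and close to the true worst case.

Continuous GNNs describe feature updates by a differential equation on the graph. GRAND (Chamberlain et al. 2021) uses heat diffusion. The FROND framework (Kang et al. 2024a) replaces the time derivative by the Caputo derivative $D_t^\beta$. With the attention matrix $\mathbf A$ held fixed in time, this gives the linear F-GRAND model

$$
D_t^\beta\mathbf X(t)=(\mathbf A-\mathbf I)\mathbf X(t),\qquad 0<\beta\le1, \tag{1}
$$

whose output is $\mathbf X(T)$.

Kang et al. (2024b) studied the robustness of such models. They bound the effect of a topology perturbation by a multiple of $E_\beta(LT^\beta)$, where $L$ is a Lipschitz constant and $E_\beta$ is the Mittag-Leffler function. This factor increases with $\beta$ when $L<1$ and $T$ is large, from which they conclude that fractional models have tighter perturbation bounds. That comparison concerns one particular bound, and does not say how far it lies from the damage an attacker can actually cause. We therefore ask: *how close to the true worst case can any efficiently computable perturbation bound be, and how does this depend on $\beta$?*

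This paper makes three contributions.

- We identify an optimal certificate for (1). It is a dynamic program, and improving its worst-case slack $g(\beta)$ by any constant is NP-hard.
- We determine both $g(\beta)$ and $1-g(\beta)$ up to absolute constants. All depths $T$ are allowed, so the dependence on $\beta$ is not caused by a rescaling of time.
- We prove a converse to the known exact certificate for personalized PageRank: no other scale mixture of heat kernels admits even an approximation scheme, unless P = NP.

## 2 Related Work

### 2.1 Graph Neural ODE and FDE Models

The perturbation bounds of Kang et al. (2024b) are Grönwall-type estimates. We use instead the classical representation of a fractional evolution as a mixture of semigroups (Bazhlekova 2001), recently examined on graphs by Deniskin and Estrada (2026). It places (1) among the graph diffusion filters of Klicpera, Weißenberger and Günnemann (2019), with weights given by the fractional Poisson law (Meerschaert, Nane and Vellaisamy 2011).

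### 2.2 Certified Defenses on Graphs

Bojchevski and Günnemann (2019) compute exact certificates for personalized PageRank on directed graphs with a budget at each node, building on PageRank optimization (Fercoq et al. 2013). Their hardness result requires an additional global budget. We use their local setting, so any hardness comes from the diffusion itself. Recent work asks when structural stability bounds improve on trivial ones (Gany et al. 2026) and certifies against poisoning (Gosch et al. 2026). We know of no earlier result that determines the best slack achievable in polynomial time for a graph neural ODE or FDE model.

### 2.3 Stationary and Time-Dependent Policies

An edge attack is a stationary policy in a Markov decision process. Relaxing it to a time-dependent policy is standard in robust dynamic programming (Iyengar 2005; Nilim and El Ghaoui 2005), and our certificate is this relaxation. Discounting has also been used to compare the two kinds of policy (Zhang, Ji and Du 2022). For finite horizons, approximating the best stationary policy is P-hard (Lusena, Goldsmith and Mundhenk 2001). Exact stationary planning with a prescribed stopping law is NP-complete (Chatterjee and Doyen 2019). These results do not locate an approximation threshold.

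The idea of converting every gap instance of a relaxation into a hardness result is familiar from Raghavendra (2008), who did so for constraint satisfaction under the Unique Games Conjecture. Our reduction is different and needs only P ≠ NP.

## 3 Preliminaries

### 3.1 Notation

Graphs are directed and may have self-loops. The matrix $\mathbf A$ is row-stochastic. On an unweighted graph, each row is uniform on the out-neighbors. Distributions on nodes are row vectors. For a signed measure, $\|\cdot\|_1$ is its total mass in absolute value. The total variation distance between two distributions is half the norm of their difference.

### 3.2 Fractional Diffusion as a Random Walk

Write $\tau=T^\beta$, which we call the *depth*, and let $E_\beta(z)=\sum_{j\ge0}z^j/\Gamma(1+\beta j)$. For $\beta<1$, let $\Theta$ be the first time at which the stable subordinator with Laplace exponent $z^\beta$ exceeds $T$. For $\beta=1$, let $\Theta=T$. Given $\Theta$, let $M$ be Poisson with mean $\Theta$, and set

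$$
p_n=\mathbb P(M=n),\qquad q_n=\mathbb P(M\ge n),\qquad \mu=\mathbb E\Theta=\mathbb EM .
$$

We use two standard facts (see Meerschaert, Nane and Vellaisamy 2011).

**(F1)** $\Theta$ has the law of $\tau Z$, where $Z>0$ and $\mathbb Ee^{-zZ}=E_\beta(-z)$. In particular, $\mathbb E\Theta^j=j!\,\tau^j/\Gamma(1+\beta j)$.

**(F2)** $q_n=\mathbb P(J_1+\dots+J_n\le T)$, where the $J_i$ are independent and $\mathbb P(J_i>t)=E_\beta(-t^\beta)$.

By (F1), the solution of (1) is

$$
\mathbf X(T)=E_\beta\big(\tau(\mathbf A-\mathbf I)\big)\mathbf X(0)
=\mathbb E\,e^{\Theta(\mathbf A-\mathbf I)}\mathbf X(0)
=\sum_{n\ge0}p_n\mathbf A^n\mathbf X(0). \tag{2}
$$

Thus each node averages the input at the endpoint of a random walk with $M$ hops. The identity $\Gamma(1+2\beta)/\Gamma(1+\beta)^2=\sum_{j\ge0}\binom{\beta}{j}^2\ge1+\beta^2$ also gives

$$
\mathbb E\Theta^2\le\frac{2\mu^2}{1+\beta^2}. \tag{3}
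$$

### 3.3 Threat Model

With a linear decoder, the score of a wrong class minus that of the true class obeys (2). We rescale its input values to a vector $\mathbf r\in[0,1]^N$ of *rewards*.

**Definition 1 (Instance).** An instance consists of a depth $\tau$, rewards $\mathbf r$, a distribution $\boldsymbol\pi$ of target nodes, and a nonempty polytope $\mathcal P_i$ of probability vectors for each node $i$. An *attack* is a matrix $\mathbf A$ whose $i$-th row lies in $\mathcal P_i$ for every $i$. We put

$$
\operatorname{val}(\mathbf A)=\sum_{n\ge0}p_n\,\boldsymbol\pi\mathbf A^n\mathbf r,
\qquad
\mathrm{OPT}=\max_{\mathbf A}\operatorname{val}(\mathbf A).
$$

All data are rational, and linear optimization over each $\mathcal P_i$ is assumed to take polynomial time. Examples include interval uncertainty in the edge weights before normalization, and the convex hull of the rows obtainable by a limited number of edge insertions and deletions at node $i$.

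**Definition 2 (Certificate).** A certificate with *slack* $\gamma$ is an algorithm that returns a number in $[\mathrm{OPT},\mathrm{OPT}+\gamma]$ on every instance.

Slack $1$ is trivial, since one can always return $1$.

## 4 Methodology

The answer to our question has three parts.

- Theorem 1 gives a certificate whose slack is arbitrarily close to a number $g(\beta)$.
- Theorem 2 shows that no smaller slack is possible in polynomial time.
- Theorem 3 describes how $g(\beta)$ depends on the order.

All proofs are in the supplementary material.

### 4.1 The Hop-Dependent Relaxation

Allow the attacker to use a different attack at each hop of the walk, and define

$$
U=\sup_{\mathbf A_0,\mathbf A_1,\dots}\ \sum_{n\ge0}p_n\,\boldsymbol\pi\mathbf A_0\cdots\mathbf A_{n-1}\mathbf r,
\qquad
g(\beta)=\sup_{\text{instances}}(U-\mathrm{OPT}). \tag{4}
$$

Clearly $\mathrm{OPT}\le U\le1$. Both quantities are continuous in $\tau$ and $\mathbf r$, so irrational depths and rewards may be used when bounding $g$ from below.

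**Theorem 1.** *Fix a rational $\beta\in(0,1]$. A number in $[U,U+\varepsilon]$ can be computed in time polynomial in the instance size, $T$ and $1/\varepsilon$. This gives a certificate with slack $g(\beta)+\varepsilon$.*

### 4.2 Optimality of the Relaxation

**Theorem 2.** *Fix $\beta\in(0,1]$, and suppose that some instance satisfies $\mathrm{OPT}<s<c<U$. Then there is a constant depth at which it is NP-hard to distinguish instances with $\mathrm{OPT}>c$ from instances with $\mathrm{OPT}<s$.*

*The hard instances are unweighted graphs with a single target, in which the attacker controls the out-edges of some nodes of out-degree at most four. In the first case, a value above $c$ is reached by deleting edges. In the second, no reweighting of the controlled edges reaches $s$.*

**Corollary 1.** *Let $\gamma<g(\beta)$. Unless P = NP, there is no polynomial-time certificate with slack $\gamma$, and no polynomial-time algorithm that always finds an attack of value at least $\mathrm{OPT}-\gamma$.*

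**Remark 1.** The state-dependent softmax attention used by Kang et al. (2024b) is uniform over neighbors when its key matrix is zero. The hardness statements therefore apply to that model on directed graphs as well.

### 4.3 Influence of $\beta$

**Theorem 3.** *For every $\beta\in(0,1]$,*

$$
\frac{\beta^2}{180}\ \le\ g(\beta)\ \le\ 2\Big(1-\frac{\sin\pi\beta}{\pi\beta}\Big)\ \le\ \frac{\pi^2}{3}\beta^2 \tag{5}
$$

*and*

$$
\frac{1-\beta}{44}\ \le\ 1-g(\beta)\ \le\ 22(1-\beta). \tag{6}
$$

**Remark 2.** For example, $g(0.1)<0.033$, whereas $g(1)=1$. When $\beta$ is small, the subordinator usually passes $T$ by a single jump larger than $T$. Such jumps arrive at a constant rate, so the number of hops already made says little about how many remain. The extra freedom in (4) is then worth little. When $\beta=1$, the end of a long walk is almost predictable.

**Remark 3.** The same orders hold for discrete edge modifications with local budgets. Theorem 2 already covers these attacks. Our upper bounds on $U-\mathrm{OPT}$ use attacks whose rows are vertices of the $\mathcal P_i$, and in the discrete setting these vertices are actual edge modifications.

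The depth in Theorem 2 may be large. Some hardness remains at every depth, and for every diffusion other than PageRank.

**Proposition 1.** *For every $\beta\in(0,1]$ and rational $\tau>0$, there is $\gamma>0$ such that certification with slack $\gamma$ at depth $\tau$ is NP-hard.*

**Corollary 2.** *Let $Z$ be any positive random variable, and replace (2) by the filters $\mathbb E\,e^{\tau Z(\mathbf A-\mathbf I)}$, $\tau>0$. If $Z$ is exponential, these are the personalized PageRank filters, and $U=\mathrm{OPT}$. Otherwise, certification with some constant slack is NP-hard at some constant depth.*

### 4.4 Algorithms

The certificate is computed by one backward pass over $H=O(1+\tau/\varepsilon)$ hops:

$$
\mathbf u_H=p_H\mathbf r,\qquad
u_n(i)=p_nr_i+\max_{\mathbf a\in\mathcal P_i}\mathbf a\,\mathbf u_{n+1}. \tag{7}
$$

The vector $\mathbf u_0$, plus the truncation error, bounds all targets at once.

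For $\beta<1$, a matching attack is obtained by solving the PageRank problem

$$
w_i=r_i+\alpha\max_{\mathbf a\in\mathcal P_i}\mathbf a\,\mathbf w \tag{8}
$$

with $\alpha^{-1}=1+1/(\tau\Gamma(1-\beta))$, and choosing a maximizing vertex in each row. Section C.1 shows that its value under (1) is within $\pi^2\beta^2/3$ of $U$, for all targets simultaneously.

## 5 Conclusion

The fractional order controls how tightly linear F-GRAND can be certified. Unless P = NP, the best slack is $g(\beta)$, which vanishes quadratically as $\beta\to0$ and approaches the trivial value linearly as $\beta\to1$.

These are worst-case results for the exact solution of (1), and we report no experiments. The slack guarantees assume fixed attention and independent constraints on the rows. They do not cover global budgets or attacks required to be symmetric. We have not found a closed form for $g$ or proved that it is monotone.

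---

# Supplementary Material

1. Section A proves Theorem 1.
2. Section B proves Theorem 2 and Corollary 1.
3. Section C proves Theorem 3.
4. Section D proves Proposition 1 and Corollary 2.

## A Proof of Theorem 1

Let $U_H$ be defined as $U$, with the sum restricted to $n\le H$. Rows can be chosen independently and all matrices are nonnegative. Backward induction therefore gives $U_H=\boldsymbol\pi\mathbf u_0$, with $\mathbf u_0$ from (7). The maximum is attained with every row a vertex of its polytope. Moreover,

$$
U_H\le U\le U_H+\mathbb P(M>H). \tag{9}
$$

Since $\mu=\tau/\Gamma(1+\beta)\le2\tau$, the choice $H=\lceil4\tau/\varepsilon\rceil$ gives $\mathbb P(M>H)\le\varepsilon/2$.

Each step of (7) is monotone and commutes with adding a constant. Evaluate each step with an upward error of at most $\varepsilon/(2H+2)$, and add $\varepsilon/2$ to the result. By (9), the output lies in $[U,U+\varepsilon]$.

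It remains to compute the weights. By (F1),

$$
p_n=\sum_{j\ge n}(-1)^{j-n}\binom jn\frac{\tau^j}{\Gamma(1+\beta j)}.
$$

The $j$-th term has absolute value at most $(2\tau)^j/\Gamma(1+\beta j)$. By Stirling's formula, this is at most $2^{-j}$ once $j\ge C_\beta(1+T)$. Polynomially many terms, each evaluated to polynomially many digits, therefore suffice. ∎

## B Proof of Theorem 2

We let the walk carry its hop count as a label, which passes through a channel controlled by the attacker. A solution of an NP-hard problem allows the attacker to preserve the label. If there is no good solution, every attack nearly erases it.

We use the following result. A set is *split* by a two-coloring if it contains both colors.

**Set splitting (Håstad 2001).** *For every $\eta>0$, given a family of four-element sets, it is NP-hard to distinguish the case in which some two-coloring splits every set from the case in which every two-coloring splits at most a fraction $7/8+\eta$ of them.*

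Take $\eta=1/40$, so that the fraction is $9/10$. We call the two cases YES and NO.

### B.1 A Channel for Labels

A *controlled* node may use any distribution on its out-neighbors. All other nodes in this subsection use the uniform distribution.

**Lemma 1.** *Fix $k\ge2$ and $\delta>0$. From a set family, one can build in polynomial time an acyclic graph with $k$ entrances and $k$ exits. Its path lengths are bounded in terms of $k$ and $\delta$, and its controlled nodes have out-degree at most four. Its entrance-to-exit transition matrix satisfies the following.*

1. *In the YES case, it is the identity for some attack that keeps one edge at each controlled node.*
2. *In the NO case, under every attack, any two rows are within total variation distance $\delta$.*

*Proof.* **The switch.** A switch between exits $a$ and $b$ has two sources $s_a,s_b$, two nodes $S_a,S_b$ for each set $S$, and one node for each element. The source $s_a$ points to all nodes $S_a$, and $s_b$ points to all nodes $S_b$. Both $S_a$ and $S_b$ point to the four elements of $S$. Each element points to both exits. The set nodes and element nodes are controlled.

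Let $x$ be the probability of going from $s_a$ to exit $a$, and $y$ that of going from $s_b$ to exit $b$.

In the YES case, take a splitting coloring with colors $a,b$. Send each element to the exit of its color, each $S_a$ to an element of color $a$, and each $S_b$ to an element of color $b$. Then $x=y=1$.

In general, $x+y$ is affine in each row, so it is maximized by an attack that keeps one edge at each controlled node. Such an attack colors the elements. Then $x$ is at most the fraction of sets containing color $a$, and $y$ is at most the fraction containing color $b$. These fractions add up to one plus the fraction of split sets. In the NO case, every attack therefore satisfies

$$
(1-x)+(1-y)\ge\tfrac1{10}. \tag{10}
$$

**One stage.** Take $k$ entrances, $k$ exits, and a separate switch for each pair of exits. Entrance $a$ has $k$ out-edges. One goes directly to exit $a$. The others go to the source $s_a$ of the switch for $\{a,b\}$, one for each $b\ne a$.

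In the YES case, the matrix $\mathbf K$ of this stage can be made the identity. In the NO case, fix $a\ne b$ and let $x,y$ refer to their switch. Then

$$
K_{ba}=\frac{1-y}{k}\le\frac1k\le K_{aa},
\qquad
K_{ab}=\frac{1-x}{k}\le\frac1k\le K_{bb}.
$$

By (10), $\sum_j\min(K_{aj},K_{bj})\ge1/(10k)$. Two walks can therefore be coupled to meet in one stage with probability at least $1/(10k)$.

**The channel.** Join $R$ stages in series, identifying the exits of each with the entrances of the next. Choose $R\ge1$ so that $(1-1/(10k))^R\le\delta$. Every path has at most $4R$ edges, and both claims follow. ∎

### B.2 Slow and Fast Nodes

The next lemma makes the time spent in a channel negligible. Divide the nodes into *slow* and *fast* ones. For an integer $Q\ge1$, let $\mathbf A^{(Q)}$ be obtained from $\mathbf A$ by replacing the row $\mathbf a$ of each slow node $i$ by $(1-1/Q)\mathbf e_i+\mathbf a/Q$, where $\mathbf e_i$ is the unit mass at $i$.

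**Lemma 2.** *Suppose that the walk with matrix $\mathbf A$, started from $\boldsymbol\pi$, never makes more than $\ell$ consecutive visits to fast nodes. Let $v_0,v_1,\dots$ be its successive visits to slow nodes, counted with repetition. The value of $\mathbf A^{(Q)}$ at depth $Q\tau$ differs from*

$$
\sum_{n\ge0}p_n\,\mathbb E\,r_{v_n} \tag{11}
$$

*by at most $\varepsilon_Q$, where the $p_n$ are taken at depth $\tau$. The sequence $\varepsilon_Q$ tends to zero and depends only on $\ell$ and the law of $\Theta$.*

*Proof.* By (F1) and (2), the value is $\boldsymbol\pi\,\mathbb E\exp\big(\Theta Q(\mathbf A^{(Q)}-\mathbf I)\big)\mathbf r$. This is the expected reward at time $\Theta$ of a walk that follows $\mathbf A$, with exponential holding times of rate $1$ at slow nodes and rate $Q$ at fast nodes.

Let $t_n$ be the sum of the first $n$ slow holding times, and realize $M$ by $t_M\le\Theta<t_{M+1}$. Then $M$ has law $(p_n)$ and is independent of the route. Hence (11) equals $\mathbb E\,r_{v_M}$.

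Reserve $\ell$ independent unit exponentials for the fast visits preceding each slow visit. Let $W$ be the sum of the $\ell(M+1)$ variables reserved up to the visit $v_M$. The time spent at fast nodes before this visit is at most $W/Q$. If $W/Q\le\Theta-t_M$, the walk is at $v_M$ at time $\Theta$.

We may thus take $\varepsilon_Q=\mathbb P\big(W>Q(\Theta-t_M)\big)$. This tends to zero because $W<\infty$ and $\Theta>t_M$ almost surely. ∎

### B.3 The Reduction

Let $\mathrm{OPT}_0$ and $U_0$ be the values of the given instance. Choose $\varepsilon>0$ with

$$
\mathrm{OPT}_0+3\varepsilon<s,\qquad U_0-2\varepsilon>c .
$$

Choose $H\ge1$ with $\mathbb P(M>H)\le\varepsilon$. By Section A, there are rational attacks $\mathbf A_0,\dots,\mathbf A_{H-1}$ with

$$
\sum_{n\le H}p_n\,\boldsymbol\pi\mathbf A_0\cdots\mathbf A_{n-1}\mathbf r\ge U_0-\varepsilon. \tag{12}
$$

Put $\mathbf A_H=\mathbf A_{H-1}$, $k=H+1$ and $\delta=\varepsilon/k$. None of these data depend on the set family.

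**Construction.** For each node $v$ of the given instance, take a copy $C_v$ of the channel of Lemma 1, with labels $0,\dots,H$.

- Exit $n$ of $C_v$ is a slow node $(v,n)$ with reward $r_v$.
- From $(v,n)$, the walk moves with fixed probability $\mathbf A_n(v,w)$ to entrance $\min(n+1,H)$ of $C_w$.
- A new target node moves with fixed probability $\pi_w$ to entrance $0$ of $C_w$.
- All nodes other than the $(v,n)$ are fast and have reward zero.

Lemma 2 applies to every attack, with $\ell=4R+1$. Fix $Q$ with $\varepsilon_Q\le\varepsilon$, modify the slow rows as in that lemma, and use the constant depth $Q\tau$.

**The YES case.** Make every channel the identity. For $n\le H$, slow visit number $n$ then has label $n$, and its first coordinate has law $\boldsymbol\pi\mathbf A_0\cdots\mathbf A_{n-1}$. By (12) and Lemma 2, the value is at least $U_0-2\varepsilon>c$.

**The NO case.** Fix any attack. Let $\nu_v$ be the distribution of the exit label of $C_v$ when the walk uses entrance $0$. Consider a modified walk that draws a fresh label from $\nu_v$ whenever it enters $C_v$. By Lemma 1, the two walks can be coupled so that their first $k$ slow visits agree with probability at least $1-k\delta=1-\varepsilon$.

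In the modified walk, the first coordinates of the slow visits form a Markov chain with initial law $\boldsymbol\pi$ and transition matrix

$$
\bar{\mathbf A}(v,\cdot)=\sum_{n=0}^H\nu_v(n)\,\mathbf A_n(v,\cdot).
$$

Since $\mathcal P_v$ is convex, $\bar{\mathbf A}$ is an attack on the given instance, so its value is at most $\mathrm{OPT}_0$. The coupling, the terms with $n>H$, and Lemma 2 each contribute an error of at most $\varepsilon$. The value of the fixed attack is thus at most $\mathrm{OPT}_0+3\varepsilon<s$.

**Removing the weights.** The only nonuniform fixed rows belong to the slow nodes and the target. They are supported on slow nodes and channel entrances, and their entries are multiples of $1/B$ for a constant integer $B$.

Replace each slow node and each channel entrance by $B$ copies with the same reward and the same out-edges. Realize an entry $j/B$ by edges to $j$ copies of its destination. Direct every edge from a channel into a slow node to the first copy of that node. The resulting graph is unweighted, and no controlled node has been copied. Identifying the copies recovers the previous walk under every attack.

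The construction takes polynomial time, which proves Theorem 2. ∎

### B.4 Proof of Corollary 1

Since $\gamma<g(\beta)$, Theorem 2 applies with some $s,c$ satisfying $c-s>\gamma$. A certificate with slack $\gamma$ returns more than $c$ in the YES case and less than $s+\gamma<c$ in the NO case.

Similarly, an attack within $\gamma$ of optimal has value above $c-\gamma>s$ in the YES case and below $s$ in the NO case. At constant depth, its value can be evaluated to any fixed accuracy using finitely many terms of (2). Either algorithm would decide set splitting. ∎

## C Proof of Theorem 3

### C.1 Upper Bounds on $g$

**Lemma 3.** *Let $\phi(dt)=be^{-\kappa t}dt$ on $(0,\infty)$, with $b,\kappa>0$. Let $\mathbf A_*$ consist of maximizing vertices in (8) for $\alpha=1/(1+\kappa)$. Then*

$$
U-\operatorname{val}(\mathbf A_*)\le\|\operatorname{Law}(\Theta)-\phi\|_1 .
$$

*Proof.* The right side of (8) is a contraction in the maximum norm, so (8) has a unique solution. It satisfies $\mathbf w=\mathbf r+\alpha\mathbf A_*\mathbf w$, and $\mathbf w\ge\mathbf r+\alpha\mathbf A\mathbf w$ for every attack $\mathbf A$.

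For a sequence of attacks, write $f_n=\boldsymbol\pi\mathbf A_0\cdots\mathbf A_{n-1}\mathbf r$ and $f_n^*=\boldsymbol\pi\mathbf A_*^n\mathbf r$. Iterating the two relations gives $\sum_n\alpha^n(f_n-f_n^*)\le0$.

Put $\tilde p_n=\int e^{-t}t^n/n!\;\phi(dt)=b\alpha^{n+1}$. Since $|f_n-f_n^*|\le1$,

$$
\sum_np_n(f_n-f_n^*)
\le\sum_n(p_n-\tilde p_n)(f_n-f_n^*)
\le\sum_n|p_n-\tilde p_n|
\le\|\operatorname{Law}(\Theta)-\phi\|_1 .
$$

The last step uses $\sum_ne^{-t}t^n/n!=1$. ∎

Both upper bounds on $g$ are trivial at $\beta=1$, so let $\beta<1$. Jumps of the subordinator larger than $T$ arrive at rate $\lambda=1/(\tau\Gamma(1-\beta))$. Let $\Theta'$ be the time of the first one. Let $\Theta''$ be the passage time above $T$ after all such jumps are removed. These variables are independent, and $\Theta=\min(\Theta',\Theta'')$. Therefore

$$
\mathbb P(\Theta=\Theta'\in dt)=\lambda e^{-\lambda t}\,\mathbb P(\Theta''>t)\,dt=\lambda\,\mathbb P(\Theta>t)\,dt. \tag{13}
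$$

The total mass of this measure is

$$
\sigma=\lambda\mu=\frac1{\Gamma(1-\beta)\Gamma(1+\beta)}=\frac{\sin\pi\beta}{\pi\beta}.
$$

**The bound in (5).** Take $\phi=\operatorname{Law}(\Theta')$. Since $\Theta=\Theta'$ with probability $\sigma$, Lemma 3 gives $g(\beta)\le2(1-\sigma)\le\pi^2\beta^2/3$. This choice produces the attack of Section 4.4.

**The bound in (6).** By (3) and the Paley–Zygmund inequality, $\mathbb P(\Theta>\mu/2)\ge1/8$. By (13), the law of $\Theta$ therefore dominates $(\lambda/8)\,dt$ on $(0,\mu/2)$.

Take $\phi(dt)=(\lambda/8)e^{-4t/\mu}dt$. Its mass is $\sigma/32$, of which a fraction $1-e^{-2}$ lies in that interval. Hence

$$
g(\beta)\le1-\frac{\sigma}{32}(1-e^{-2})+\frac{\sigma}{32}e^{-2}\le1-\frac{\sigma}{44}.
$$

Finally, $\sigma\ge1-\beta$. Indeed, $\sin\pi\beta\ge\pi\beta(1-\beta)$ follows from $\sin x\ge x-x^3/6$ when $\beta\le1/2$, and by symmetry otherwise.

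### C.2 The Quadratic Lower Bound

**Lemma 4.** *At every depth,*

$$
g(\beta)\ge\frac{|q_1^2-q_2|}{2(1+q_1)} .
$$

*Proof.* Put $\rho=(q_1+q_2)/(1+q_1)\in[0,1]$, and use the following five nodes.

| Node | Type | Reward | Next node |
|---|---|---|---|
| $\mathsf a$ | slow | $0$ | $\mathsf d$ |
| $\mathsf d$ | fast | $0$ | any distribution on $\{\mathsf b,\mathsf c\}$ |
| $\mathsf b$ | slow | $0$ | $\mathsf b'$ |
| $\mathsf b'$ | slow | $1$ | $\mathsf b'$ |
| $\mathsf c$ | slow | $\rho$ | $\mathsf c$ |

Let $\boldsymbol\pi$ be uniform on $\{\mathsf d,\mathsf a\}$. Apply Lemma 2 and let $Q\to\infty$.

A walk starting at $\mathsf d$ earns $q_1$ if sent to $\mathsf b$, and $\rho$ if sent to $\mathsf c$. A walk starting at $\mathsf a$ earns $q_2$ and $\rho q_1$, respectively. By the choice of $\rho$, the value of every attack tends uniformly to $(q_1+q_2)/2=\rho(1+q_1)/2$.

A hop-dependent attack can treat the two walks differently, because only the first visits $\mathsf d$ at hop $0$. It can therefore obtain either $(q_1+\rho q_1)/2$ or $(\rho+q_2)/2$ in the limit. The larger of these exceeds the preceding value by $|q_1-\rho|/2$, which is the stated quantity. ∎

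By (F1) and (F2), the density of $J_1$ at $0<t\le T$ is

$$
\beta t^{\beta-1}\,\mathbb E\big[Ze^{-t^\beta Z}\big]\ \ge\ \frac\beta T\,\mathbb E\big[\Theta e^{-\Theta}\big]=\frac{\beta p_1}{T}.
$$

Integrating over a triangle of area $T^2/2$ gives

$$
q_1^2-q_2=\mathbb P(J_1\le T,\ J_2\le T,\ J_1+J_2>T)\ge\tfrac12\beta^2p_1^2 .
$$

Choose the depth so that $\mu=1/2$. Then $q_1\le1/2$. Jensen's inequality under the probability measure $(\Theta/\mu)\,d\mathbb P$, together with (3), gives

$$
p_1\ge\mu\exp(-\mathbb E\Theta^2/\mu)\ge\mu e^{-2\mu}=\frac1{2e}.
$$

Lemma 4 now yields $g(\beta)\ge\beta^2/(24e^2)\ge\beta^2/180$.

### C.3 The Lower Bound near Integer Order

We build a corridor that a hop-dependent attack can cross in both directions, but a fixed attack cannot.

**Construction.** For a large integer $m$, put $d=m^2$ and $\xi=m^{-3}$. Choose the depth so that $\mu=\tfrac32m^4$. The corridor has nodes $0,\dots,d$, and the target is node $0$. At each corridor node, the walk falls into an absorbing sink with probability $\xi$. The attacker divides the remaining probability between a left step and a right step.

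A right step from $d$ enters a *delay path* of $m^4$ nodes, which leads back to $d$. A left step from $0$ enters a *reward path* of $m^4$ nodes, which leads to the sink. The reward is $1$ on the reward path and $0$ elsewhere.

**A hop-dependent attack.** Point right during the first $d+1$ hops and left afterwards. With probability $(1-\xi)^{2d+2}=1-o(1)$, the walk enters the reward path at hop $m^4+2d+2$. Thus

$$
U\ge\mathbb P\big(m^4+2d+2\le M\le2m^4\big)-o(1). \tag{14}
$$

**Fixed attacks.** We first show that a round trip $0\to d\to0$ has probability $o(1)$, uniformly over attacks. Replace the delay path by a self-loop at $d$. Let $\mathbf B$ be the resulting tridiagonal matrix on the corridor, and put $\mathbf G=\sum_{n\ge0}\mathbf B^n$. A hitting probability is at most the expected number of visits, so the round trip has probability at most $G_{0d}G_{d0}$.

This product is zero if any entry next to the diagonal of $\mathbf B$ vanishes. Otherwise, a positive diagonal matrix conjugates $\mathbf B$ to $(1-\xi)\mathbf S$, with $\mathbf S$ symmetric and tridiagonal. The row sums of $\mathbf B$ are at most $1-\xi$, so $\|\mathbf S\|_2\le1$. The diagonal factors cancel in the product, giving

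$$
G_{0d}G_{d0}=\Big(\sum_{n\ge1}(1-\xi)^n(\mathbf S^n)_{0d}\Big)^2 .
$$

We apply the argument of Carne (1985). Let $Y_n$ be a sum of $n$ independent uniform signs, and let $\mathsf T_j$ be the Chebyshev polynomials. Then $\mathbf S^n=\mathbb E\,\mathsf T_{|Y_n|}(\mathbf S)$. Each $\mathsf T_j(\mathbf S)$ has norm at most one, and its $(0,d)$ entry vanishes for $j<d$. Hence

$$
|(\mathbf S^n)_{0d}|\le\mathbb P(|Y_n|\ge d)\le2e^{-d^2/(2n)}.
$$

Since $\xi n/2+d^2/(2n)\ge d\sqrt\xi=\sqrt m$, we obtain

$$
\sqrt{G_{0d}G_{d0}}\le2e^{-\sqrt m}\sum_{n\ge1}e^{-\xi n/2}\le4m^3e^{-\sqrt m}=o(1).
$$

The expected total number of corridor visits is at most $1/\xi=m^3$, so it exceeds $m^{7/2}$ with probability $o(1)$. A walk that reaches the reward path without a round trip has never used the delay path. Outside these two exceptional events, a reward is therefore possible only during the first $m^4+m^{7/2}$ hops. Consequently,

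$$
\mathrm{OPT}\le\mathbb P\big(M\le m^4+m^{7/2}\big)+o(1). \tag{15}
$$

**Combining the bounds.** We have $m^4=\tfrac23\mu$ and $2m^4=\tfrac43\mu$. Thus (14) and (15) give

$$
1-g(\beta)\le2\,\mathbb P\big(|M-\mu|\ge(\tfrac13-o(1))\mu\big)+o(1).
$$

By (3),

$$
\operatorname{Var}M=\mu+\operatorname{Var}\Theta\le\mu+\mu^2\,\frac{1-\beta^2}{1+\beta^2}.
$$

Apply Chebyshev's inequality and let $m\to\infty$. Using $(1+\beta)/(1+\beta^2)\le(1+\sqrt2)/2$, we conclude that

$$
1-g(\beta)\le18\,\frac{1-\beta^2}{1+\beta^2}\le22(1-\beta).
$$

This completes the proof of Theorem 3. ∎

## D Proofs of Proposition 1 and Corollary 2

**Proof of Proposition 1.** All $q_n$ are positive, and $\mathbb Ez^M=E_\beta(\tau(z-1))$ is entire. The ratios $q_{n+1}/q_n$ therefore cannot be eventually constant. Choose $n\ge4$ with $q_{n+1}/q_n\ne q_{n+2}/q_{n+1}$, and a rational $\rho$ strictly between these ratios.

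Take one switch from Lemma 1. Its first exit has reward $0$ and leads to an absorbing node of reward $1$. Its second exit is absorbing and has reward $\rho$. All other rewards are zero. A walk reaching the exits at hop $j$ earns $q_{j+1}$ at the first and $\rho q_j$ at the second. Arrivals at hops $n$ and $n+1$ thus strictly prefer different exits.

Join a target to the two sources by fixed paths, each taken with probability $1/2$. Choose their lengths so that the arrival hops are $n$ and $n+1$, in the order for which each source prefers its own exit. The value is then

$$
C-\Delta_1(1-x)-\Delta_2(1-y),
$$

where $C$ and $\Delta_1,\Delta_2>0$ do not depend on the set family. In the YES case, the optimum is $C$. In the NO case, (10) bounds it by $C-\min(\Delta_1,\Delta_2)/10$. ∎

**Proof of Corollary 2.** The proofs of Theorem 2, Corollary 1 and Lemmas 2–4 use only the representation $\Theta=\tau Z$ with $0<Z<\infty$. They therefore apply to the present filters.

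If $Z$ is exponential with mean $a$, the filter is $(\mathbf I+a\tau(\mathbf I-\mathbf A))^{-1}$, which is personalized PageRank. Lemma 3 with $\phi=\operatorname{Law}(\Theta)$ gives $U=\mathrm{OPT}$, recovering the known exact certificate.

Conversely, let $\psi(\tau)=\mathbb Ee^{-\tau Z}$. Then $q_1=1-\psi$ and $q_2=1-\psi+\tau\psi'$, so

$$
q_1^2-q_2=\psi^2-\psi-\tau\psi' .
$$

If this vanishes for every $\tau>0$, then $h=1/\psi$ satisfies $\tau h'=h-1$. Hence $\psi(\tau)=1/(1+a\tau)$ for some $a>0$, and $Z$ is exponential. For every other $Z$, the proof of Lemma 4 supplies an instance with $U>\mathrm{OPT}$, and Theorem 2 gives the claimed hardness. ∎

## References

Bazhlekova, E. 2001. *Fractional Evolution Equations in Banach Spaces*. Ph.D. thesis, Eindhoven University of Technology.

Bojchevski, A.; and Günnemann, S. 2019. Certifiable robustness to graph perturbations. *NeurIPS*.

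Carne, T. K. 1985. A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques* 109.

Chamberlain, B. P.; et al. 2021. GRAND: Graph neural diffusion. *ICML*.

Chatterjee, K.; and Doyen, L. 2019. Graph planning with expected finite horizon. *LICS*.

Deniskin, N.; and Estrada, E. 2026. Fractional diffusion on graphs: Superposition of Laplacian semigroups and memory. arXiv:2601.14977.

Fercoq, O.; Akian, M.; Bouhtou, M.; and Gaubert, S. 2013. Ergodic control and polyhedral approaches to PageRank optimization. *IEEE Transactions on Automatic Control* 58.

Gany, A.; Landrier, P.; Cautis, B.; Lakshmanan, L. V. S.; and Maniu, S. 2026. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603.

Gosch, L.; Chen, X.; Scholten, Y.; and Günnemann, S. 2026. Certifying graph neural networks against label and structure poisoning. arXiv:2611.03350.

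Håstad, J. 2001. Some optimal inapproximability results. *Journal of the ACM* 48.

Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* 30.

Kang, Q.; et al. 2024a. Unleashing the potential of fractional calculus in graph neural networks with FROND. *ICLR*.

Kang, Q.; et al. 2024b. Coupling graph neural networks with fractional order continuous dynamics: A robustness study. *AAAI*. arXiv:2401.04331.

Klicpera, J.; Weißenberger, S.; and Günnemann, S. 2019. Diffusion improves graph learning. *NeurIPS*.

Lusena, C.; Goldsmith, J.; and Mundhenk, M. 2001. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research* 14.

Meerschaert, M. M.; Nane, E.; and Vellaisamy, P. 2011. The fractional Poisson process and the inverse stable subordinator. *Electronic Journal of Probability* 16.

Nilim, A.; and El Ghaoui, L. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* 53.

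Raghavendra, P. 2008. Optimal algorithms and inapproximability results for every CSP? *STOC*.

Zhang, Z.; Ji, X.; and Du, S. S. 2022. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*.
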